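\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\h}{\bm{h}}
\newcommand{\cc}{\bm{c}}
\newcommand{\ee}{\bm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sib}{sib}

\title{Optimality of Regularized Tensor Methods\\ at Degenerate Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
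\maketitle

\begin{abstract}
Regularized tensor methods of order $p$ converge with order $p/(q-1)$ to a minimizer around which the objective is uniformly convex of order $q<p+1$. We prove that for even $q$ no method that uses the same derivatives has a better dimension-independent rate. The lower bound covers all randomized methods with exact derivatives and unlimited memory and computation. It holds on polynomials in high dimension, and almost surely on an infinitely differentiable function on $\ell^2$. For arbitrary real $q$ the optimal order is $p/(2\lfloor q/2\rfloor-1)$. The same construction treats $2\le p<q$ for even $q$. The best possible convergence is linear if $p\in\{q-2,q-1\}$ and sublinear otherwise. In particular, minimizing uniformly convex polynomials of degree $q$ and condition number $\kappa$ with derivatives up to order $q-1$ takes $\Theta(\kappa^{2/(3q-2)}\log\eps^{-1})$ evaluations. The main tool is a well-conditioned uniformly convex polynomial that is degenerate along every branch of an infinite tree.
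\end{abstract}

\section{Introduction}

A tensor method of order $p$ evaluates the first $p$ derivatives of the objective $f$ at the iterate $\x_k$. It then minimizes the Taylor polynomial plus a regularization term $\sigma_k\norm{\y-\x_k}^{p+1}$. The best-known example is AR$p$, which chooses $\sigma_k$ adaptively \cite{birgin,cgt}. The \emph{global} theory of this method has two halves. AR$p$ finds an $\eps$-stationary point with $O(\eps^{-(p+1)/p})$ evaluations, and no deterministic or randomized method has a better dimension-independent bound \cite{cdhs}.

The \emph{local} theory at degenerate minimizers has so far had only the first half in sharp form. Suppose that $\nabla^pf$ is Lipschitz continuous and that $f$ is uniformly convex of order $q<p+1$, which allows a singular Hessian when $q>2$. Doikov and Nesterov \cite{dn} proved
\begin{equation}\label{eq:dn}
\norm{\nabla f(\x_{k+1})}=O\big(\norm{\nabla f(\x_k)}^{p/(q-1)}\big).
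\end{equation}
Welzel, Liu, Hauser and Cartis \cite{wlhc} extended this to adaptive regularization and local uniform convexity, and showed by an example that the exponent is sharp for AR$p$. They also observed that on $C^\infty$ functions their rate is governed by the number of derivatives that are evaluated, and not by the number that exist.

This leaves open whether $p/(q-1)$ is a property of the problem or of one algorithm. There is reason to suspect the latter. If a smooth function of one variable behaves like $(x-x_*)^4$, then Newton's method applied to $f'''=0$ converges quadratically. It uses the same derivatives as AR$4$, whose order is $4/3$. Memory, extrapolation or random sampling of higher derivatives might give similar gains in general.

In this paper we show that no such gain is independent of the dimension. Let $q$ be even, let $p\ge2$, let $\delta$ be the initial distance to the minimizer and let $\kappa$ be the condition number. Up to constant factors, we obtain the following lower bounds for $\norm{\x_k-\x_*}$ (Theorem~\ref{thm:main}).
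\begin{center}
\begin{tabular}{lll}
\toprule
derivatives used & lower bound & type of convergence\\
\midrule
$p\ge q$ & $\delta^{(p/(q-1))^k}$ & order $p/(q-1)$\\[2pt]
$p\in\{q-2,q-1\}$ & $\delta\,4^{-k/\kappa^{2/(3q-2)}}$ & linear\\[2pt]
$p\le q-3$ & $k^{-(3d-2)/(2(q-d))}$, \ $d=2\lfloor p/2\rfloor+2$ & sublinear\\
\bottomrule
\end{tabular}
\end{center}
These bounds hold
\begin{enumerate}
\item for \emph{all randomized methods} with exact derivatives up to order $p$,
\item on \emph{polynomials} of degree $\max\{q,p+1\}$ in high dimension, and
\item asymptotically, on a \emph{single infinitely differentiable function} on $\ell^2$.
\end{enumerate}
The first line matches \eqref{eq:dn}, so the local iteration count of AR$p$ is optimal up to an additive constant. Values of $q$ that are not even integers reduce to the even case (Theorem~\ref{thm:order}).

As an illustration take $q=4$. The advantage claimed for AR$4$ in \cite{wlhc} is that it converges superlinearly where Newton's method does not. Our results show that it has this advantage over every method based on second or third derivatives. Beyond that, four derivatives give the order $4/3$, five give $5/3$, and so on, and none of these numbers can be improved.

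There is a considerable literature on related lower bounds. Maximal orders at nondegenerate solutions are a classical topic, see Wo\'zniakowski \cite{woz}. Bounds of the form $\Omega(\log\log\eps^{-1})$ for deterministic methods were proved in \cite{ass,ks} for strongly convex functions and by Bai and Bullins \cite{bb} for uniformly convex ones. They do not identify the order $p/(q-1)$, which is hidden in the constant. Bai \cite{bai} recently proved the bound $\Omega(\kappa^{2/(3q-2)}\log\eps^{-1})$ for deterministic methods when the order of smoothness equals $q$, with no control of further derivatives. Dorn \cite{dorn} studies randomized methods that evaluate fewer derivatives than the function has, for convex functions without uniform convexity. We borrow ideas from several of these works and say where we do so.

Section~\ref{sec:model} defines the methods and the functions, and explains why the usual hard functions are not suitable. Section~\ref{sec:lower} contains the construction and the lower bounds. Their sharpness is examined in Section~\ref{sec:sharp}, and Section~\ref{sec:discussion} discusses their scope.

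\section{Methods of order $p$}\label{sec:model}

Throughout, $\HH$ is $\R^n$ or $\ell^2$, the closed ball of radius $r$ around $\x$ is $\ball(\x,r)$, and tensors carry the operator norm unless stated otherwise. The integer $p\ge2$ is fixed, and $q=2m\ge 2$ is an even integer except in Section~\ref{sec:superlinear}. The letter $C$ denotes constants that depend only on $p$ and $q$ and may change from line to line.

\begin{definition}
A \emph{$p$th-order method} draws a random seed and generates points $\x_0,\x_1,\dots\in\HH$. Each $\x_k$ is a measurable function of the seed and of the entries of $f(\x_i),\nabla f(\x_i),\dots,\nabla^pf(\x_i)$ for $i<k$.
\end{definition}

Every point at which $f$ is evaluated counts as an iterate. The \emph{R-order} of a sequence $\x_k\to\x_*$ is $\liminf_k(\log\norm{\x_k-\x_*}^{-1})^{1/k}$. A function is \emph{uniformly convex of order $q$} with constant $\mu>0$ on a convex set if
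\[
\ip{\nabla f(\x)-\nabla f(\y)}{\x-\y}\ge\mu\norm{\x-\y}^q
\]
for all $\x,\y$ in that set.

\begin{definition}\label{def:adm}
Fix positive constants $\mu,\varrho,C_2,C_3,\dots$, and let $\kappa\ge1$ and $0<\delta\le\varrho/4$. A function $f\in C^\infty(\HH)$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] it is uniformly convex of order $q$ with constant $\mu$ on $\ball(\bm0,\varrho)$ and has a stationary point $\x_*$ with $\norm{\x_*}\le2\delta$, and
\item[(ii)] $\norm{\nabla^if}\le C_i\kappa$ on $\ball(\bm0,\varrho)$ for all $i\ge2$, and on all of $\HH$ for $i\ge\max\{q,p+1\}$.
\end{enumerate}
\end{definition}

An admissible function satisfies the smoothness and convexity assumptions of \cite{wlhc} for every order of derivatives from $\max\{p,q\}$ upwards.

To state the bounds, put $d=p+1$ if $p\ge q$ and $d=2\lfloor p/2\rfloor+2$ if $p<q$. In both cases $d>p$ and $d\ge3$. In the second case $d$ is even and $d\le q$. Define
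\begin{equation}\label{eq:eps}
\eps_k=\begin{cases}
\delta^{(p/(q-1))^k}&\text{if }p\ge q,\\[2pt]
\delta\,4^{-k/\kappa^{2/(3q-2)}}&\text{if }p\in\{q-2,q-1\},\\[2pt]
\min\big\{\delta,\ \big(\kappa(k+1)^{-(3d-2)/2}\big)^{1/(q-d)}\big\}&\text{if }p\le q-3.
\end{cases}
\end{equation}

We write $F''$ for $\nabla^2F(\x)[\h,\h]$. We also use the standard fact that the derivatives of a polynomial on the unit ball of a Hilbert space are bounded by its supremum there, times a constant that depends only on the degree.

\subsection{Degeneracy and hidden minimizers}

A hard function must be degenerate at its minimizer without disclosing where that minimizer is. The obvious candidates fail one requirement or another.

\begin{example}\label{ex:fail}
Let $q\ge4$. The usual way to make a convex function $g$ uniformly convex is to take $f=g+\norm{\x}^q$. If $\x_*\ne\bm0$, then $\nabla^2f(\x_*)\succeq q\norm{\x_*}^{q-2}\bm I$. The minimizer is nondegenerate, and AR$p$ converges with order $p$.

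Adding $\norm{\x-\x_*}^q$ instead preserves degeneracy, but the gradient of this term is parallel to $\x-\x_*$. Finally, $\sum_{i=1}^nx_i^q$ is degenerate at all sparse points and favours none of them. However, its constant of uniform convexity is at most $qn^{1-q/2}$, and on $\ell^2$ it is not uniformly convex at all.
\end{example}

We need a polynomial that is uniformly convex like $\norm{\x}^q$, but whose gradient behaves like that of $\sum_ix_i^q$ on a large set of possible minimizers.

\section{Lower bounds for locally uniformly convex functions}\label{sec:lower}

The hard function has three parts. The first is the polynomial just described, which the method may know completely. The second selects one of its degenerate points as the minimizer. The third is a small random polynomial that prevents the method from reading off this selection.

\subsection{A polynomial with a tree of degenerate points}

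Consider a rooted tree. The root has $B_0$ children, which have depth $0$, and every node of depth $j-1$ has $B_j$ children. Let $\HH$ be the $\ell^2$ space over the nodes other than the root, with unit vectors $\ee_\nu$ and coordinates $x(\nu)$. We write $\ch(\nu)$ for the set of children of $\nu$ and $\sib(\nu)$ for the set of children of its parent, which includes $\nu$.

The depths are partitioned into consecutive finite intervals $I_0,I_1,\dots$, called \emph{levels}, and $l(j)$ is the level of depth $j$. We are given weights $t_j>0$ and radii $r_l>0$ with
\begin{equation}\label{eq:weights}
r_0\le1,\qquad r_{l+1}\le r_l/2,\qquad \sum_{j\in I_l}t_j^2\le r_l^2,\qquad t_{\max I_l}\ge r_l/4.
\end{equation}
Every infinite branch $\nu_0,\nu_1,\dots$ defines a \emph{branch point} $\cc=\sum_jt_j\ee_{\nu_j}$, and $\norm{\cc}\le2r_0/\sqrt3$.

Let $\x^{(l)}$ be the restriction of $\x$ to level $l$, and let $\mathcal E_l$ be the set of nodes of depth $\max I_l$. For $\nu\in\mathcal E_l$ let $\cc_\nu$ be the common value of $\cc^{(l)}$ over all branches through $\nu$. By \eqref{eq:weights}, $\norm{\cc_\nu}\le r_l$, and the points $\cc_\nu$ are at least $r_l/4$ apart. Put
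\[
X_l=\norm{\x^{(l)}}^2,\qquad Y_l=X_l+r_l^2,\qquad A_\nu=\norm{\x^{(l)}-\cc_\nu}^2\le2Y_l .
\]

Products of squared norms are not convex. The next lemma shows that the lack of convexity can be charged to the variables in all factors but one.

\begin{lemma}\label{lem:product}
Let $\bm u,\bm v_1,\dots,\bm v_b$ be affine functions of a real variable with values in a Hilbert space, where $b\ge1$. Let $U=\norm{\bm u}^{2a}$ for an integer $a\ge0$, and let $V=\prod_i\norm{\bm v_i}^2$. At any point where $\norm{\bm v_i}^2\le N$ and $\norm{\bm v_i'}^2\le w$ for all $i$,
\[
(UV)''\ge\tfrac12U''V-20b^2UN^{b-1}w .
\]
\end{lemma}

\begin{proof}
Direct differentiation gives $U''\ge0$ and
\[
(U')^2\le2UU'',\qquad (V')^2\le4b^2VN^{b-1}w,\qquad V''\ge-4b^2N^{b-1}w.
\]
The first two inequalities imply $2|U'V'|\le\frac12U''V+16b^2UN^{b-1}w$. Insert this and the third into $(UV)''=U''V+2U'V'+UV''$.
\end{proof}

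\begin{lemma}\label{lem:R}
There are constants $\mu_0>0$ and $\Lambda_0\ge1$, depending only on $q$, and a continuous polynomial $R$ of degree $q$ on $\HH$ with the following properties.
\begin{enumerate}
\item[(a)] $R$ is uniformly convex of order $q$ on $\HH$ with constant $\mu_0$, and $|R|\le C$ on the unit ball.
\item[(b)] At every branch point, $\nabla R(\cc)=\sum_l\lambda_l\cc^{(l)}$. The numbers $\lambda_l$ satisfy $0<\lambda_l\le Cr_l^{q-2}$ and depend neither on the branch nor on the $B_j$.
\item[(c)] For all $\x$ and $\h$,
\[
R''\ge\sum_lY_l^{m-1}\norm{\h^{(l)}}^2+\sum_l\sum_{\nu\in\mathcal E_l}A_\nu^{m-1}\norm{\h|_{\ch(\nu)}}^2 .
\]
Moreover, $R''\ge\norm{\x}^{q-2}\norm{\h}^2$ if $\norm{\x}>\Lambda_0r_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q=2$ take $R=\norm{\x}^2$. Let $q\ge4$. For $\nu\in\mathcal E_l$ let $T_\nu$ and $H_\nu$ be the squared norms of the restrictions of $\x$ and $\h$ to the strict descendants of $\nu$. Put $Z_l=\sum_{i>l}X_i=\sum_\nu T_\nu$. Here and below, sums over $\nu$ run over $\mathcal E_l$. Define
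\begin{align*}
G_l&=\sum_{i=1}^{m-1}\binom mi\Big[X_l^i\Big(Z_l^{m-i}-\sum_\nu T_\nu^{m-i}\Big)+\sum_\nu A_\nu^iT_\nu^{m-i}\Big],\qquad E_l=\sum_\nu A_\nu^{m-1}T_\nu,\\
R&=4^{m-1}\sum_l\big(X_l^m+G_l+\Lambda_1E_l+\Lambda_2Y_l^m\big).
\end{align*}
The constants $\Lambda_0,\Lambda_1,\Lambda_2\ge0$ will be chosen in this order, with $\Lambda_1=0$ if $m=2$.

By the binomial theorem,
\[
X_l^m+G_l=(X_l+Z_l)^m-Z_l^m+\Delta_l,\qquad \Delta_l=\sum_{i=1}^{m-1}\binom mi\sum_\nu(A_\nu^i-X_l^i)T_\nu^{m-i}.
\]
The first two terms telescope, so for every $l_0$
\begin{equation}\label{eq:telescope}
\sum_{l\ge l_0}(X_l^m+G_l)=\Big(\sum_{l\ge l_0}X_l\Big)^m+\sum_{l\ge l_0}\Delta_l .
\end{equation}
On the unit ball we have $|\Delta_l|\le Cr_l$, $E_l\le CY_l$ and $\sum_lY_l\le3$. Hence the series defines a polynomial that is bounded by $C$ there. It may be differentiated termwise along lines, because all terms have degree at most $q$.

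The polynomials $G_l$ and $E_l$ are nonnegative. They vanish at a branch point, since only one $T_\nu$ is nonzero there and the corresponding $A_\nu$ is zero. Their gradients therefore vanish as well, and differentiating $X_l^m+\Lambda_2Y_l^m$ gives (b).

To prove (c), fix $\x$ and $\h$ and abbreviate
\[
\mathcal B_l=Y_l^{m-1}\norm{\h^{(l)}}^2,\qquad \mathcal D_l=\sum_\nu A_\nu^{m-1}H_\nu .
\]
Lemma~\ref{lem:product} with $U=T_\nu$ gives, for every $l$,
\begin{equation}\label{eq:E}
E_l''\ge\mathcal D_l-CZ_lY_l^{m-2}\norm{\h^{(l)}}^2 .
\end{equation}
Let $l_0$ be the first level with $X_l+Z_l>\Lambda_0^2r_l^2$. If there is none, put $l_0=\infty$ and omit all terms involving $\xi$ below.

\emph{Levels $l\ge l_0$.} Put $\xi^2=X_{l_0}+Z_{l_0}$ and $H=\sum_{l\ge l_0}\norm{\h^{(l)}}^2$. We have $\norm{\x^{(l)}}\le\xi$ and $\norm{\cc_\nu}\le r_l\le\xi$. For $e=0,1,2$, the $e$th derivative of $A_\nu^i-X_l^i$ along $\h$ is therefore at most $Cr_l\xi^{2i-1-e}H^{e/2}$ in modulus. For $a\ge1$, the moduli of the $e$th derivatives of the $T_\nu^a$ sum to at most $C\xi^{2a-e}H^{e/2}$, by the Cauchy--Schwarz inequality. Thus $|\Delta_l''|\le Cr_l\xi^{q-3}H$, with $C$ independent of $\Lambda_0$.

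Now $\sum_{l\ge l_0}r_l\le2\xi/\Lambda_0$, and the first term on the right of \eqref{eq:telescope} has second derivative at least $q\xi^{q-2}H$. We can therefore fix $\Lambda_0$ such that
\begin{equation}\label{eq:deep}
\sum_{l\ge l_0}(X_l^m+G_l)''\ge2\xi^{q-2}H .
\end{equation}

\emph{Levels $l<l_0$.} Here $X_l$, $Z_l$ and all $A_\nu$ are at most $Cr_l^2$. Apply Lemma~\ref{lem:product} with $U=T_\nu^{m-i}$, and keep the term $\frac12U''V$ for $i=m-1$. This shows that the terms $A_\nu^iT_\nu^{m-i}$ together contribute at least $\mathcal D_l-C\mathcal B_l$ to $G_l''$.

The remaining terms of $G_l$ vanish identically if $m=2$. For $m\ge3$ let $\bar\nu$ minimize $A_\nu$. The separation of the points $\cc_\nu$ gives $A_\nu\ge r_l^2/64$ for all $\nu\ne\bar\nu$. With $W=Z_l-T_{\bar\nu}$ and $a=m-i$,
\[
X_l^i\Big(Z_l^a-\sum_\nu T_\nu^a\Big)=\sum_{e=0}^{a-1}\binom aeT_{\bar\nu}^e\,X_l^iW^{a-e}-X_l^i\sum_{\nu\ne\bar\nu}T_\nu^a .
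\]
Apply Lemma~\ref{lem:product} with $U=T_{\bar\nu}^e$ to the first sum. Differentiate the last term directly; it does not involve the descendants of $\bar\nu$. The second derivative of the whole expression is then at least
\[
-Cr_l^{q-2}\Big(\norm{\h^{(l)}}^2+\sum_{\nu\ne\bar\nu}H_\nu\Big)\ge-C\mathcal B_l-C\mathcal D_l .
\]
Hence $G_l''\ge(1-\Lambda_1)\mathcal D_l-C\mathcal B_l$ for a constant $\Lambda_1$, which we now fix and which is zero if $m=2$. Together with \eqref{eq:E} and $Z_l\le\Lambda_0^2Y_l$ this gives
\begin{equation}\label{eq:shallow}
(X_l^m+G_l+\Lambda_1E_l)''\ge\mathcal D_l-C\mathcal B_l\qquad(l<l_0).
\end{equation}

\emph{Combining the levels.} For $l\ge l_0$ we have $Z_l\le\xi^2$. If $m\ge3$, then \eqref{eq:E} and Young's inequality give
\[
\Lambda_1E_l''\ge-\xi^{q-2}\norm{\h^{(l)}}^2-C\mathcal B_l ,
\]
and for $m=2$ this is trivial. Add these inequalities to \eqref{eq:deep} and \eqref{eq:shallow}, and use $(Y_l^m)''\ge\mathcal B_l$. For large enough $\Lambda_2$ we obtain
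\[
4^{1-m}R''\ge\sum_l\mathcal B_l+\sum_{l<l_0}\mathcal D_l+\xi^{q-2}H .
\]
Since $A_\nu\le4\xi^2$ on levels $l\ge l_0$, this implies the first claim in (c). The second claim is the case $l_0=0$.

It remains to prove uniform convexity. The $\Delta_l$ have degree less than $q$, and $E_l$ and $Y_l$ are nonnegative. By \eqref{eq:telescope}, the part of $R$ of degree $q$ is thus at least $\norm{\x}^q$. So $s\mapsto\nabla^2R(\x+s\h)[\h,\h]$ is a nonnegative polynomial of degree $q-2$ with leading coefficient at least $\norm{\h}^q$. By the equivalence of norms on such polynomials, its integral over $[0,1]$ is at least $\mu_0\norm{\h}^q$. This integral equals $\ip{\nabla R(\x+\h)-\nabla R(\x)}{\h}$.
\end{proof}

Property (b) expresses the degeneracy. A force of size $r_l^{q-1}$ suffices to hold level $l$ at distance about $r_l$ from the origin, whereas $\norm{\x}^q$ would require a force of size $r_0^{q-2}r_l$.

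\subsection{Selecting the minimizer}

A \emph{successor map} $s$ assigns to every node one of its children. Following successors from the root gives a branch $\nu_0,\nu_1,\dots$, and we call its branch point $\x_*$. Writing $|\alpha|$ for the depth of a node, we consider
\begin{equation}\label{eq:F}
F(\x)=R(\x)-\gamma\,x(\nu_0)+\sum_{\alpha\ne\text{root}}\varphi_{|\alpha|}\big(x(\alpha),x(s(\alpha))\big),
\end{equation}
where each $\varphi_j$ is a homogeneous polynomial of degree $d$ in two variables. For $p<q$ the $\varphi_j$ will be weighted versions of the terms in Nesterov's chain function \cite{nesterov}. Every node is coupled to its successor, whether or not it lies on the selected branch. Finding $\x_*$ is thus a form of pointer chasing \cite{nw}.

\begin{lemma}\label{lem:F}
There are $\varrho\in(0,1]$ and $\delta_0\in(0,\varrho/(4\Lambda_0)]$, depending only on $p$ and $q$, with the following property. For $\kappa\ge1$ and $\delta\le\delta_0$ one can choose levels, weights and radii satisfying \eqref{eq:weights} with $r_0=\delta$, a number $\gamma$, and forms $\varphi_j$ with coefficients bounded by $C\kappa$, such that
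\[
\max_{j\ge k}t_j\ge\eps_k/8\quad\text{for all }k,
\]
and such that for all branching numbers and all successor maps
\[
\nabla F(\x_*)=\bm0,\qquad F''\ge\tfrac12R''\ \text{ on }\ball(\bm0,\varrho).
\]
If $p<q$, then $F''\ge R''$ on all of $\HH$.
\end{lemma}

\begin{proof}
If $\alpha$ is not on the selected branch, then neither is $s(\alpha)$, and the corresponding term of \eqref{eq:F} has zero gradient at $\x_*$. By Lemma~\ref{lem:R}(b), stationarity only has to be checked in the directions $\ee_{\nu_j}$.

\emph{The case $p\ge q$.} Let $I_j=\{j\}$ and $t_j=r_j=\eps_j$, so that $r_{j+1}^{q-1}=r_j^p$. Condition \eqref{eq:weights} holds for small $\delta_0$. Put $\gamma=\lambda_0r_0$ and
\[
\varphi_j(y,z)=-w_j\Big(y^pz-\frac p{p+1}\frac{r_{j+1}}{r_j}\,y^{p+1}\Big),\qquad w_j=\frac{\lambda_{j+1}r_{j+1}}{r_j^p}\le C .
\]
The gradient of $\varphi_j$ at $(r_j,r_{j+1})$ is $(0,-\lambda_{j+1}r_{j+1})$, so $\nabla F(\x_*)=\bm0$.

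Let $\norm{\x}\le\varrho$, $|\alpha|=j$, $\nu=s(\alpha)$ and $y=x(\alpha)$. The second derivative of the term belonging to $\alpha$ is bounded in modulus by
\[
C\varrho|y|^{q-2}h(\alpha)^2+C|y|^{p-1}|h(\alpha)h(\nu)|\le\big(C\varrho+\tfrac18\big)|y|^{q-2}h(\alpha)^2+C|y|^{2p-q}h(\nu)^2 .
\]
We have $|y|\le A_\alpha^{1/2}+r_j$ and $A_\alpha^{1/2}\le2\varrho$. Moreover $2p-q\ge q$ and
\[
2p-q-\frac{p(q-2)}{q-1}=\frac{q(p-q+1)}{q-1}\ge1 .
\]
Hence $|y|^{2p-q}\le C\varrho^2A_\alpha^{m-1}+C\delta\,r_{j+1}^{q-2}$. For small $\varrho$ and $\delta_0$ the second derivative is therefore at most
\[
\tfrac14Y_j^{m-1}h(\alpha)^2+\tfrac14\big(A_\alpha^{m-1}+Y_{j+1}^{m-1}\big)h(\nu)^2
\]
in modulus. By Lemma~\ref{lem:R}(c), the sum of these bounds over $\alpha$ is at most $\frac12R''$.

\emph{The case $p<q$.} Let $r_l=2^{-l}\delta$, and let $I_l$ have $M_l=\lfloor(\kappa r_l^{d-q})^{2/(3d-2)}\rfloor\ge1$ elements. If $j$ is the $i$th element of $I_l$, put
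\[
\zeta_j=\frac{r_l}{2\sqrt{M_l}}\Big(1-\frac i{2M_l}\Big),\qquad
b_j=\begin{cases}1&\text{if }i<M_l,\\ M_l^{-1/2}&\text{if }i=M_l,\end{cases}\qquad t_j=\frac{\zeta_j}{b_j}.
\]
Then $t_{\max I_l}=r_l/4$ and \eqref{eq:weights} holds. Since $M_l$ is nondecreasing, $\zeta_j-\zeta_{j+1}\ge r_l/(4M_l^{3/2})$ whenever $j+1\in I_l$. Define $g_j=\sum_{i\ge j}\lambda_{l(i)}t_i/b_i$ and
\[
\gamma=b_0g_0,\qquad \varphi_j(y,z)=\frac{w_j}d(b_jy-b_{j+1}z)^d,\qquad w_j=\frac{g_{j+1}}{(\zeta_j-\zeta_{j+1})^{d-1}} .
\]
These forms are convex because $d$ is even. The derivative of $F$ at $\x_*$ along $\ee_{\nu_j}$ is $\lambda_{l(j)}t_j-b_jg_j+b_jg_{j+1}=0$.

Level $l$ contributes at most $Cr_l^{q-1}\sqrt{M_l}$ to the sums $g_j$. Up to a factor $\sqrt2$, these bounds form a geometric sequence with ratio at most $1/2$. For $j+1\in I_l$ we get $g_{j+1}\le Cr_l^{q-1}\sqrt{M_l}$, and hence
\[
w_j\le Cr_l^{q-d}M_l^{(3d-2)/2}\le C\kappa .
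\]

Finally, let $k\in I_l$, so that $\max_{j\ge k}t_j\ge r_l/4$. If $d=q$, then $l\le k/M_0\le2k\kappa^{-2/(3q-2)}$, and so $r_l\ge\eps_k$. If $d<q$ and $l\ge1$, then $k\ge M_{l-1}$, which gives $2r_l=r_{l-1}\ge\eps_k$. If $l=0$, then $r_l=\delta\ge\eps_k$.
\end{proof}

\subsection{Hiding the successors}

The derivatives of $F$ at a single random point reveal the whole successor map. The relevant entries are tiny, but they are exact. We mask them with a Gaussian polynomial. Gaussian perturbations are used for a similar purpose in \cite{dorn}, and the recursion in Lemma~\ref{lem:hide} follows the approach of Simchowitz, El Alaoui and Recht \cite{ser} for matrix--vector queries. The particular form of the perturbation below is dictated by the tree.

Partition the depths a second time, into consecutive finite intervals called \emph{windows}. On each window $B_j$ is constant. Let $\alpha$ have depth $j$, and suppose that $j$ and $j+1$ lie in the same window, with branching number $B$. Put
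\[
\bm U_\alpha\x=\big(\x|_{\sib(\alpha)},\ \x|_{\ch(\alpha)}\big)\in\R^{2B},\qquad
\bm V_\alpha\x=\big(x(\alpha),\ \x|_{\ch(\alpha)},\ B^{-1/2}\x|_{\sib(\alpha)}\big)\in\R^{2B+1}.
\]
For a tensor $\bm\Gamma$ of order $d$ and matching size, define
\[
N_\alpha(\x;\bm\Gamma)=\tau_jB^{-1/2}\,\bm\Gamma[\bm U_\alpha\x,\bm V_\alpha\x,\dots,\bm V_\alpha\x],\qquad
\tau_j=\tau\,2^{-j}r_{l(j+1)}^{q-2}\exp(-1/\theta_j),
\]
where $\theta_j=\min\{t_0,\dots,t_j\}$ and $\tau>0$ is small. The amplitudes $\tau_j$ do not depend on the branching numbers.

Choose all successors uniformly at random and all entries of tensors $\bm\Gamma_\alpha$ as standard Gaussians, all independently. Let $N_j=\sum_{|\alpha|=j}N_\alpha(\cdot\,;\bm\Gamma_\alpha)$, with $N_j=0$ if $j$ is the last depth of its window. Let $\bm P_j$ be the projection onto the depths up to $j$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. The hard function is
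\begin{equation}\label{eq:f}
f=F+\sum_{j\ge0}(1-\chi_j)N_j,\qquad \chi_j(\x)=\chi\big(\norm{\bm P_{j+1}(\x-\x_*)}^2/\theta_j^2\big).
\end{equation}
The only purpose of the cutoffs is to keep the minimizer exactly at $\x_*$.

Each unit sphere involved in $\norm{\bm\Gamma_\alpha}$ has a $1/(2d)$-net with at most $(4d+1)^{2B+1}$ points, and $\norm{\bm\Gamma_\alpha}$ is at most twice the maximum over these nets. A union bound gives a constant $\Lambda_3$, depending only on $d$, with $\Pr(\norm{\bm\Gamma_\alpha}>\Lambda_3\sqrt B)\le e^{-B}$. Call a window \emph{tame} if $\norm{\bm\Gamma_\alpha}\le\Lambda_3\sqrt B$ for all its tensors. Once the earlier windows and the length of the current one are fixed, the number of these tensors is polynomial in $B$. The window is therefore tame with probability tending to one as $B\to\infty$. We always choose the branching numbers so that almost surely all but finitely many windows are tame.

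\begin{lemma}\label{lem:adm}
Almost surely $f\in C^\infty(\HH)$. If $\tau$ is below a constant that depends only on $p$ and $q$, and all windows are tame, then $f$ is admissible with minimizer $\x_*$. The constants $\mu,\varrho,C_2,C_3,\dots$ depend only on $p$ and $q$. If $p<q$, then $f$ is moreover uniformly convex on all of $\HH$.
\end{lemma}

\begin{proof}
For $|\alpha|=j$ we have $\norm{\bm U_\alpha\x}\le\norm{\bm P_{j+1}\x}$ and $\sum_{|\alpha|=j}\norm{\bm V_\alpha\x}^2\le2\norm{\bm P_{j+1}\x}^2$. Since $d-1\ge2$, it follows that
\[
|N_j(\x)|\le C\tau_j\norm{\bm P_{j+1}\x}^d
\]
in a tame window. The cutoff $\chi_j$ vanishes unless $\norm{\bm P_{j+1}\x}\le1$, and its $i$th derivative is $O(\theta_j^{-i})$. Using $\theta^{-i}\exp(-1/\theta)\le i!$ we find constants $C_i'$, depending only on $i$ and $d$, with
\begin{equation}\label{eq:noise}
\norm{\nabla^i\big((1-\chi_j)N_j\big)(\x)}\le C_i'\,\tau\,2^{-j}r_{l(j+1)}^{q-2}\max\{1,\norm{\x}\}^{\max\{d-i,0\}}.
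\end{equation}
Thus the series in \eqref{eq:f} converges with all derivatives, uniformly on bounded sets.

Now let all windows be tame. The sum in \eqref{eq:F} is bounded by $C\kappa$ on the unit ball, because each coordinate occurs in at most two terms. Together with Lemma~\ref{lem:R}(a) and \eqref{eq:noise} this gives Definition~\ref{def:adm}(ii). Each term $(1-\chi_j)N_j$ vanishes near $\x_*$, so $\nabla f(\x_*)=\bm0$.

The $j$th term depends only on $\bm P_{j+1}\x$, and $R''\ge r_{l(j+1)}^{q-2}\norm{\bm P_{j+1}\h}^2$ by Lemma~\ref{lem:R}(c). For small $\tau$, \eqref{eq:noise} therefore gives $|f''-F''|\le\frac14R''$ on the unit ball. If $p<q$, then $d\le q$, and the last claim of Lemma~\ref{lem:R}(c) gives the same bound outside the unit ball. Hence $f''\ge\frac14R''$ on $\ball(\bm0,\varrho)$, and everywhere if $p<q$. We may take $\mu=\mu_0/4$.
\end{proof}

The next lemma bounds the effect of shifting a Gaussian vector that is observed adaptively.

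\begin{lemma}\label{lem:gauss}
Let $\bm g$ be a standard Gaussian vector in a finite-dimensional Euclidean space. Let $V_1(\y)\subseteq\dots\subseteq V_k(\y)$ be subspaces, where $V_1$ is constant and $V_{i+1}(\y)$ is a measurable function of the projections of $\y$ onto $V_1(\y),\dots,V_i(\y)$. Let $\mathcal A$ be a set that is determined by these $k$ projections. Let $\bm\vartheta$ be a fixed vector whose projection $\bm\vartheta_{\y}$ onto $V_k(\y)$ has norm at most $b$ for all $\y\in\mathcal A$. Then
\[
\Pr(\bm g+\bm\vartheta\in\mathcal A)\le e^{b^2/2}\Pr(\bm g\in\mathcal A)^{1/2}.
\]
\end{lemma}

\begin{proof}
By induction on $i$, given the first $i$ projections, the component of $\bm g$ orthogonal to $V_i(\bm g)$ is standard Gaussian in $V_i(\bm g)^\perp$. For $a\in\R$, the conditional expectation of $\exp(a\ip{\bm g}{\bm\vartheta}-a^2\norm{\bm\vartheta}^2/2)$ given all $k$ projections is therefore
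\[
L_a=\exp\big(a\ip{\bm g}{\bm\vartheta_{\bm g}}-a^2\norm{\bm\vartheta_{\bm g}}^2/2\big).
\]
It follows that $\mathbb EL_2=1$ and $\Pr(\bm g+\bm\vartheta\in\mathcal A)=\mathbb E[1_{\mathcal A}(\bm g)L_1]$. On $\mathcal A$ we have $L_1^2\le e^{b^2}L_2$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

We can now show that within a window a method advances by at most one node per evaluation.

\begin{lemma}\label{lem:hide}
Let $\{J,\dots,J'\}$ be a window and let $\eta>0$. Suppose that its branching number $B$ exceeds a threshold, which depends neither on the method nor on the other branching numbers. Then every $p$th-order method applied to \eqref{eq:f} satisfies, with probability at least $1-\eta$,
\[
\norm{\bm P_j(\x_k-\x_*)}\ge t_j/2\qquad\text{for all $k\ge0$ and $j$ with }J+k\le j\le J'.
\]
\end{lemma}

\begin{proof}
By conditioning on the seed we may assume that the method is deterministic. For a node $\nu$ let $S_k(\nu)$ be the span of the restrictions of $\x_0,\dots,\x_k$ to $\sib(\nu)$. Let $o_k(\nu)$ be the squared norm of the projection of $\ee_\nu$ onto $S_k(\nu)$. Then
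\begin{equation}\label{eq:overlap}
\sum_{\nu'\in\sib(\nu)}o_k(\nu')\le k+1,
\end{equation}
and for $t>0$
\begin{equation}\label{eq:far}
o_k(\nu)\le\tfrac12\quad\Longrightarrow\quad\norm{\x_i|_{\sib(\nu)}-t\ee_\nu}>t/2\ \text{ for all }i\le k .
\end{equation}

Let $n_0=J'-J+1$. We will choose numbers $1\le a_0\le\dots\le a_{n_0-1}$ that do not depend on $B$, and then require $B\ge2a_{n_0-1}$. Call a pair $(k,j)$ with $J+k\le j\le J'$ \emph{good} if $o_k(\nu_j)\le a_k/B$. By \eqref{eq:far} it suffices to show that all pairs are good with probability at least $1-\eta$.

The point $\x_0$ is fixed and $\nu_j$ is uniform among its siblings. By \eqref{eq:overlap}, the pair $(0,j)$ is bad with probability at most $1/a_0$. We take $a_0\ge n_0^2/\eta$. There are at most $n_0^2$ pairs, so it remains to prove for $k\ge1$ that
\begin{equation}\label{eq:step}
\Pr\big((k-1,j-1)\text{ and }(k-1,j)\text{ are good, and }(k,j)\text{ is bad}\big)\le\eta/n_0^2 .
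\end{equation}

\emph{A function that does not depend on $\nu_j$.} Let $\alpha=\nu_{j-1}$. This node is determined by the successors of nodes closer to the root. Condition on all successors except $\nu=s(\alpha)$ and on all tensors except $\bm\Gamma_\alpha$. Then $\nu$ is uniform in $\ch(\alpha)$ and $\bm\Gamma_\alpha$ is an independent Gaussian tensor. With $\varphi=\varphi_{j-1}$ and $\bm L\x=(x(\alpha),x(\nu))$ we can write
\[
f(\x)=f_0(\x)+N_\alpha(\x;\bm\Gamma_\alpha)+\varphi(\bm L\x)-\sum_{i\ge j-1}\chi_i(\x)N_i(\x).
\]
The function $f_0$ depends neither on $\nu$ nor on $\bm\Gamma_\alpha$, since the cutoffs $\chi_i$ with $i\le j-2$ only involve $\nu_0,\dots,\nu_{j-1}$. Both coordinates of $\bm L\x$ occur in $\bm U_\alpha\x$ and in $\bm V_\alpha\x$. Hence $\varphi(\bm L\x)=N_\alpha(\x;\bm\vartheta_\nu)$ for a fixed tensor $\bm\vartheta_\nu$.

Write $a=a_{k-1}$. Let $\mathcal A_\nu$ be the set of tensors $\bm\Gamma$ for which the method, applied to $f_0+N_\alpha(\cdot\,;\bm\Gamma)$, produces
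\[
o_{k-1}(\alpha)\le a/B,\qquad o_{k-1}(\nu)\le a/B,\qquad o_k(\nu)>a_k/B .
\]
Suppose that the event in \eqref{eq:step} occurs. By \eqref{eq:far}, the points $\x_0,\dots,\x_{k-1}$ lie in the open set where $\norm{\x|_{\sib(\alpha)}-t_{j-1}\ee_\alpha}>t_{j-1}/2$. All $\chi_i$ with $i\ge j-1$ vanish on this set, because $\theta_i\le t_{j-1}$. The method therefore generates the same points $\x_0,\dots,\x_k$ on $f_0+N_\alpha(\cdot\,;\bm\Gamma_\alpha+\bm\vartheta_\nu)$ as on $f$. In other words, $\bm\Gamma_\alpha+\bm\vartheta_\nu\in\mathcal A_\nu$.

\emph{The observed part of the shift.} Equip tensors with the Frobenius norm, and consider the run on $f_0+N_\alpha(\cdot\,;\bm\Gamma)$. Let $V_i(\bm\Gamma)$ be the orthogonal complement of the space of tensors $\bm\Gamma'$ for which $N_\alpha(\cdot\,;\bm\Gamma')$ and its first $p$ derivatives vanish at $\x_0,\dots,\x_{i-1}$. The answers at these points are determined by the projection of $\bm\Gamma$ onto $V_i(\bm\Gamma)$, so we are in the setting of Lemma~\ref{lem:gauss}.

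Let $\bm\Gamma\in\mathcal A_\nu$. Let $\bm v$ and $\bm w$ be the projections of $\ee_\alpha$ onto $S_{k-1}(\alpha)$ and of $\ee_\nu$ onto $S_{k-1}(\nu)$, and put $\bm Q\x=(\ip{\bm v}{\x},\ip{\bm w}{\x})$. Then $(\bm L-\bm Q)\x_i=\bm0$ for $i<k$. Since $d>p$, the polynomial $\varphi((\bm L-\bm Q)\x)$ and its first $p$ derivatives vanish at these points. If $\Phi$ is the symmetric $d$-linear form of $\varphi$, then
\begin{equation}\label{eq:mask}
\varphi(\bm L\x)-\varphi((\bm L-\bm Q)\x)=\sum_{i=0}^{d-1}\Phi\big[\bm Q\x,\ (\bm L\x)^i,\ ((\bm L-\bm Q)\x)^{d-1-i}\big].
\end{equation}
The first argument is a linear function of $\bm U_\alpha\x$ with norm at most $\sqrt{a/B}$. Each of the others is a linear function of $\bm V_\alpha\x$ with norm at most $2\sqrt a$. The right-hand side of \eqref{eq:mask} therefore equals $N_\alpha(\x;\bm\vartheta')$ for a tensor $\bm\vartheta'$ with
\[
\norm{\bm\vartheta'}_F\le\frac{\sqrt B}{\tau_{j-1}}\,C\kappa\sqrt{a/B}\,(2\sqrt a)^{d-1}\le\frac{C\kappa\,a^{d/2}}{\min_{J\le i\le J'}\tau_i}=:b .
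\]
The tensor $\bm\vartheta_\nu-\bm\vartheta'$ is orthogonal to $V_k(\bm\Gamma)$. So the projection of $\bm\vartheta_\nu$ onto $V_k(\bm\Gamma)$ has norm at most $b$, and $b$ does not depend on $B$.

\emph{Averaging over $\nu$.} The run on $f_0+N_\alpha(\cdot\,;\bm\Gamma)$ does not depend on $\nu$. By \eqref{eq:overlap}, each $\bm\Gamma$ thus lies in at most $(k+1)B/a_k$ of the sets $\mathcal A_\nu$. Lemma~\ref{lem:gauss} and Jensen's inequality bound the probability in \eqref{eq:step} by
\[
\frac1B\sum_{\nu\in\ch(\alpha)}e^{b^2/2}\Pr(\bm\Gamma_\alpha\in\mathcal A_\nu)^{1/2}\le e^{b^2/2}\Big(\frac{k+1}{a_k}\Big)^{1/2}.
\]
This is at most $\eta/n_0^2$ for a large enough $a_k$ that does not depend on $B$.
\end{proof}

\subsection{The lower bounds}

Combining the three parts gives our main result. The distributions of the random functions do not depend on the method.

\begin{theorem}\label{thm:main}
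Let $p\ge2$ and let $q\ge2$ be even. There are positive constants $\mu,\varrho,\delta_0,C_2,C_3,\dots$, depending only on $p$ and $q$, such that the following holds for all $\kappa\ge1$ and $0<\delta\le\delta_0$, with $\eps_k$ as in \eqref{eq:eps}.
\begin{enumerate}
\item[(a)] For every $K\in\mathbb N$ and $\eta>0$ there are a dimension $n$ and a random admissible polynomial on $\R^n$, of degree at most $\max\{q,p+1\}$, on which every $p$th-order method satisfies
\[
\norm{\x_k-\x_*}\ge\eps_k/32\qquad\text{for all }k\le K
\]
with probability at least $1-\eta$.
\item[(b)] There are a random admissible function on $\ell^2$ and integers $K_i\to\infty$ and $J_i=o(K_i)$ such that every $p$th-order method almost surely satisfies
\[
\norm{\x_{K_i}-\x_*}\ge\eps_{K_i+J_i}/16\qquad\text{for all large }i.
\]
\end{enumerate}
If $p<q$, these functions are uniformly convex of order $q$ on the whole space.
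\end{theorem}

\begin{proof}
We begin with (b) and choose the windows one after another, for $i=1,2,\dots$. Let the $i$th window start at depth $J_i$, and put $K_i=i(J_i+1)$. By Lemma~\ref{lem:F} we can end it at a depth $j\ge J_i+K_i$ with $t_j\ge\eps_{J_i+K_i}/8$. Choose its branching number so large that Lemma~\ref{lem:hide} holds with $\eta=2^{-i}$ and that the window is tame with probability at least $1-2^{-i-1}$. The Borel--Cantelli lemma gives the claimed bound almost surely. Finally, condition on the event that all windows are tame, which has probability at least $1/2$. Almost sure statements remain true, and $f$ is admissible by Lemma~\ref{lem:adm}.

For (a) we use a single window $\{0,\dots,J'\}$. We take $J'$ so large that for every $k\le K$ the window contains a depth $j\ge k$ with $t_j\ge\eps_k/8$. Let $\hat f$ be the restriction of $F+\sum_{j<J'}N_j$ to the range of $\bm P_{J'}$. This is a polynomial in finitely many variables of degree at most $\max\{q,d\}=\max\{q,p+1\}$. The proof of Lemma~\ref{lem:hide} and the convexity and derivative bounds in Lemma~\ref{lem:adm} apply to $\hat f$, with all cutoffs replaced by zero.

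Only the minimizer changes. Let $\cc$ be the selected branch point and $\hat{\cc}=\bm P_{J'}\cc$. If the window is tame, then $\norm{\nabla\hat f(\hat{\cc})}\le C(\kappa\norm{\cc-\hat{\cc}}+\tau)$. The minimizer $\hat{\x}$ of $\hat f$ on $\ball(\bm0,\varrho)$ satisfies $\mu\norm{\hat{\x}-\hat{\cc}}^{q-1}\le\norm{\nabla\hat f(\hat{\cc})}$. By increasing $J'$ and decreasing $\tau$, independently of $B$, we ensure $\norm{\hat{\x}-\hat{\cc}}\le\eps_K/32$. In particular $\norm{\hat{\x}}\le2\delta$, so $\hat{\x}$ is stationary and $\hat f$ is admissible.

Now choose $B$ so large that the window is tame with probability at least $1/2$ and that Lemma~\ref{lem:hide} holds with $\eta/2$. Condition on tameness. With probability at least $1-\eta$ we have $\norm{\x_k-\hat{\cc}}\ge\eps_k/16$, and hence $\norm{\x_k-\hat{\x}}\ge\eps_k/32$, for all $k\le K$.
\end{proof}

\begin{corollary}\label{cor:rates}
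For every countable family of $p$th-order methods on $\ell^2$ there is one admissible function on which each of them behaves as follows, almost surely with respect to its seed.
\begin{enumerate}
\item If $p\ge q$, it does not converge to $\x_*$ with R-order greater than $p/(q-1)$.
\item If $p\in\{q-2,q-1\}$, then $\limsup_k\norm{\x_k-\x_*}^{1/k}\ge4^{-1/\kappa^{2/(3q-2)}}$.
\item If $p\le q-3$, then $\limsup_kk^{(3d-2)/(2(q-d))}\norm{\x_k-\x_*}>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Fubini's theorem, almost every realization of the function in Theorem~\ref{thm:main}(b) satisfies the bound for all methods in the family and almost all seeds. Insert \eqref{eq:eps} and use $J_i=o(K_i)$.
\end{proof}

The family may consist of one method started from each point of a countable dense set. Requiring a starting point closer to $\x_*$ therefore does not help.

\section{Sharpness of the lower bounds}\label{sec:sharp}

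We now compare the lower bounds with what can be attained. In this section, constants may depend on $f$ through its convexity parameters and derivative bounds.

\subsection{The optimal superlinear order}\label{sec:superlinear}

The results of \cite{dn,wlhc} allow any real $q\ge2$. In the superlinear range, only even integers matter.

\begin{lemma}\label{lem:even}
Let $2\le q<p+1$ be real and $\bar q=2\lfloor q/2\rfloor$. If $\nabla^pf$ is Lipschitz continuous and $f$ is uniformly convex of order $q$ on $\ball(\x_*,r)$, then $f$ is uniformly convex of order $\bar q$ on a smaller ball around $\x_*$.
\end{lemma}

\begin{proof}
For $\x\in\ball(\x_*,r/2)$ and a unit vector $\bm v$ consider $\psi(t)=\nabla^2f(\x+t\bm v)[\bm v,\bm v]$ on $|t|\le r/2$. These functions are nonnegative and satisfy $\int_0^t\psi\ge\mu t^{q-1}$ for $t>0$. Their derivatives up to order $p-2$ are uniformly bounded and uniformly Lipschitz continuous. Their closure in $C^{p-2}$ is compact, and its elements have the same properties.

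Note that $\bar q\le p$. Suppose that an element of the closure has $\psi^{(i)}(0)=0$ for all $i\le\bar q-2$. If $p=\bar q$, then $\psi(t)=O(|t|^{p-1})$. If $p>\bar q$, then the odd derivative $\psi^{(\bar q-1)}(0)$ vanishes because $\psi\ge0$, and $\psi(t)=O(t^{\bar q})$. Both contradict the integral bound, since $\min\{p,\bar q+1\}>q-1$.

By compactness, $\max_{i\le\bar q-2}|\psi^{(i)}(0)|$ is bounded away from zero. Taylor's theorem and the equivalence of norms on polynomials of degree $\bar q-2$ now give $\int_0^t\psi=\int_0^t|\psi|\ge ct^{\bar q-1}-Ct^{\bar q}$, with a uniform $c>0$. For small $t$ this is the claim.
\end{proof}

\begin{theorem}\label{thm:order}
Let $2\le q<p+1$ be real. Consider functions on $\ell^2$ that have a Lipschitz continuous $p$th derivative and are uniformly convex of order $q$ near a local minimizer $\x_*$. The largest R-order that a $p$th-order method can guarantee on all such functions, from all sufficiently close starting points, is
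\[
\frac p{2\lfloor q/2\rfloor-1}.
\]
It is attained by the regularized tensor method. It does not increase if the functions are required to be infinitely differentiable.
\end{theorem}

\begin{proof}
On a ball, uniform convexity of order $\bar q$ implies uniform convexity of order $q$. Since $p\ge\bar q$, Corollary~\ref{cor:rates} and the remark after it exclude any larger order.

For attainability we may assume by Lemma~\ref{lem:even} that $q=\bar q$. We then follow \cite{dn} and \cite[Lemma 3.3]{wlhc}, whose argument also works in Hilbert space. Let $L_p$ be the Lipschitz constant and fix $\sigma\ge pL_p/(p+1)!$. On the ball of uniform convexity, the regularized Taylor model at $\x$ is convex and lies above $f$ \cite{nesterov}. By weak compactness it has a minimizer $\y$ on that ball, and $f(\y)\le f(\x)$. If $\x$ is close to $\x_*$, then $\y$ is an interior point, and stationarity of the model gives $\norm{\nabla f(\y)}\le C\norm{\y-\x}^p$. Uniform convexity and $f(\y)\le f(\x)$ give $(\mu/q)\norm{\y-\x}^{q-1}\le\norm{\nabla f(\x)}$. This proves \eqref{eq:dn}. The rate passes to the iterates because $\mu\norm{\x-\x_*}^{q-1}\le\norm{\nabla f(\x)}$.
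\end{proof}

The constants in this argument do not depend on the dimension. Let $q$ be even, $p\ge q$ and $\kappa=1$, let $\delta$ be small, and let $\eps\le\delta^2$. Together with Theorem~\ref{thm:main}(a), the argument determines the worst-case number of evaluations needed to come within $\eps$ of the minimizer of an admissible function with probability $1/2$. Over all dimensions, this number is
\[
\frac{\log(\log\eps/\log\delta)}{\log(p/(q-1))}+O(1),
\]
where the last term depends only on $p$ and $q$.

\subsection{Fewer than $q$ derivatives}

Let $q\ge4$ be even. On convex functions whose $p$th derivative is $L_p$-Lipschitz, the methods of \cite{chjjs,kg} reach a function value gap $O(L_p\norm{\x_0-\x_*}^{p+1}N^{-(3p+1)/2})$ after $N$ evaluations. For $p=q-1$ and a uniformly convex function, restarting them halves the distance to $\x_*$ every $O((L_p/\mu)^{2/(3q-2)})$ evaluations. Theorem~\ref{thm:main}(a) gives the matching lower bound. For large $\kappa$ and $\eps\le\delta/64$, the randomized complexity of minimizing uniformly convex polynomials of degree $q$ with $L_{q-1}/\mu\le\kappa$ is therefore
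\[
\Theta\big(\kappa^{2/(3q-2)}\log(\delta/\eps)\big).
\]
This is the analogue of Nemirovski's $\sqrt\kappa\log(1/\eps)$ bound for quadratics \cite{nemirovski}.

Linear convergence remains possible with one derivative fewer. The reason is that convexity controls an odd derivative by its neighbours, which Nesterov \cite{nesterov} used for third derivatives.

\begin{lemma}
Let $f$ be uniformly convex of order $q$ with $\norm{\nabla^qf}\le L$ on $\ball(\x_*,r)$. There is a method of order $q-2$ that converges linearly to $\x_*$ from all sufficiently close starting points, at a rate independent of the dimension.
\end{lemma}

\begin{proof}
For $\x\in\ball(\x_*,r/2)$ and $\norm{\h}\le r/2$ put $a_i=\nabla^if(\x)[\h]^i$ and
\[
D(\h)=f(\x+\h)-f(\x)-a_1,\qquad P(\h)=\sum_{i=2}^{q-2}|a_i|+L\norm{\h}^q .
\]
On $[-1,1]$ the nonnegative function $\psi(t)=\nabla^2f(\x+t\h)[\h,\h]$ differs from $\sum_{i=2}^{q-1}a_it^{i-2}/(i-2)!$ by at most $L\norm{\h}^q$. Taking $t=\pm1$ gives $|a_{q-1}|\le CP(\h)$. Since $D(\h)=\int_0^1(1-t)\psi(t)\,dt$, we get $D(\h)\le c_1P(\h)$. Conversely, the equivalence of norms on polynomials and uniform convexity give $P(\h)\le C(D(\h)+L\norm{\h}^q)\le c_2D(\h)$. We may assume $c_1,c_2\ge1$.

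The model $a_1+c_1P(\h)$ uses derivatives up to order $q-2$ and is an upper bound for $f(\x+\h)-f(\x)$. Let $\h_*=\x_*-\x$ and $s=1/(c_1c_2)$. Since $P(s\h_*)\le s^2P(\h_*)$, the value of the model at $s\h_*$ is at most
\[
s\ip{\nabla f(\x)}{\h_*}+sD(\h_*)=-s\big(f(\x)-f(\x_*)\big).
\]
A step that achieves half of the best model decrease thus multiplies the function value gap by at most $1-s/2$. If the initial gap is small, uniform convexity keeps all iterates in $\ball(\x_*,r/2)$.
\end{proof}

For odd $p\le q-3$, the exponent in \eqref{eq:eps} agrees with that of the restarted accelerated methods of Song, Jiang and Ma \cite{sjm}. For even $p<q$ we do not claim that the dependence on $\kappa$ or the sublinear exponent is attained.

\section{Discussion and Conclusion}\label{sec:discussion}

Cartis, Gould and Toint \cite[Section 5.3]{cgt} show that AR$p$ converges at least superlinearly, linearly or sublinearly according to whether $p$ is larger than, equal to or smaller than $q-1$. Welzel et al.\ \cite{wlhc} determine the order in the first case. For even $q$, we have shown that both the threshold for superlinear convergence and the order itself are the same for the best possible method. The threshold for linear convergence is lower by exactly one derivative.

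The construction closest to ours is that of Bai \cite{bai}. It also replaces $\norm{\x}^q$ by a base function that is degenerate at a sequence of centres, and it attaches a short chain to each scale. The centres are hidden by modifying the function on shrinking balls. This suits a class in which only the smoothness of order $q$ is bounded. It is not possible for polynomials, and a method with $p\ge q$ sees a base polynomial of degree $q$ in full at the first evaluation. For this reason the polynomial $R$ is degenerate along every branch at once, and only the choice of the branch is hidden.

Our results have three limitations. First, they concern rates that do not depend on the dimension. In a fixed dimension, missing derivatives can be approximated by finite differences, and deflation restores quadratic convergence at isolated singular roots of polynomial systems \cite{lvz}. Theorem~\ref{thm:main} shows that the cost of any faster scheme, or the time until it takes effect, cannot be bounded in terms of the convexity and smoothness constants alone. Second, the dimension produced by the proof of Lemma~\ref{lem:hide} grows like a tower of exponentials in the length of the window. It would be interesting to know the true dependence. Third, the bound on $\ell^2$ holds along a subsequence. This suffices for statements about R-convergence, but we do not know whether a single function can slow down a randomized method at every iteration.

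Within this scope, the local theory of tensor methods now has the same two halves as the global one. Minimizing a regularized Taylor model at the current point already achieves the optimal order of convergence. Memory, randomization and additional smoothness do not improve that order, while each additional derivative does.

\end{document}
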